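\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\etr}{etr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ssum}{\sum\nolimits^{*}}

\title{Saddle Point Integrals with Covariance--Free Bounds for Convolutions of Non--Central Multivariate Gamma Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution function $F$ of a convolution of $\Gamma_p(\alpha_k,\Sigma_k,\Delta_k)$--distributions is represented by a $p$--variate integral of elementary functions over an explicit surface through a saddle point. Singular $\Sigma_k$ and general systems of positive semidefinite quadratic forms in normal variables are included, provided that no coordinate vanishes identically. For probability distributions with $2\alpha_k\ge 3\rank\Delta_k$ for all $k$, in particular for all central ones, the integral $V$ of the modulus of the integrand is at most $c_pF$, where $c_p$ depends only on $p$. This is optimal up to the constant. It fails for the three integrals of Royen (2007), however their free parameters are chosen. Without the rank condition the bound has an extra factor, which depends only on $p$, on the least ratio $\alpha_k/\rank\Delta_k$ and, polynomially, on the total non--centrality. For any $p$ non--zero quadratic forms in a non--singular normal vector, definite or not, the representation holds wherever $F>0$, with $V$ bounded in terms of $p$ alone.
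\end{abstract}

\section{Introduction}

We write $|A|$, $\|A\|$ and $\|A\|_F$ for the determinant, the spectral norm and the Frobenius norm of a matrix, and $\etr A=\exp(\tr A)$. The relation $A\ge0$ means that $A$ is real, symmetric and positive semidefinite. Inequalities between vectors are understood coordinatewise. The symbol $c_p$ denotes positive constants depending only on $p$, and $a_p$ denotes such constants which are at most $(2p)^{cp}$ with an absolute $c$. Both may change from line to line.

A convolution of $n$ non--central $\Gamma_p(\alpha_k,\Sigma_k,\Delta_k)$--distributions has the Laplace transform (L.t.)
\begin{equation}\label{royen}
\prod_{k=1}^n|I+\Sigma_kT|^{-\alpha_k}\etr\bigl(-\Sigma_kT(I+\Sigma_kT)^{-1}\Delta_k\bigr),\qquad T=\diag(t_1,\dots,t_p),
\end{equation}
where $\alpha_k>0$, $\Sigma_k>0$ and, as for a Wishart non--centrality matrix, $\Delta_k\Sigma_k\ge0$. We treat the larger family
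\begin{equation}\label{lt}
\widehat f(t)=\prod_{k=1}^n|I+A_k(t)|^{-\alpha_k}\etr\bigl(-A_k(t)(I+A_k(t))^{-1}\Omega_k\bigr),\qquad A_k(t)=\sum_{j=1}^pt_jA_{kj}.
\end{equation}
Here $\alpha_k>0$, the matrices $A_{kj}\ge0$ and $\Omega_k\ge0$ have any order $d_k$, and for every $j$ some $A_{kj}$ is non--zero. The transform (\ref{royen}) arises from $A_{kj}=\Sigma_k^{1/2}e_je_j'\Sigma_k^{1/2}$, with the unit vectors $e_j$, and $\Omega_k=\Sigma_k^{-1/2}\Delta_k\Sigma_k^{1/2}$. The same $A_{kj}$ may be used with singular $\Sigma_k$.

Throughout, $F$ is the cumulative distribution function (cdf) of a real measure on $[0,\infty)^p$ whose L.t. converges absolutely and equals $\widehat f$ for $t>0$. For (\ref{royen}) such a measure always exists, but it need not be positive; see Royen (2007). Our bounds involve only $p$ and the numbers
\begin{equation}\label{par}
\delta=\sum_{k=1}^n\tr\Omega_k,\qquad
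\gamma=\min\Bigl\{\frac32,\ \min_{k:\,\Omega_k\ne0}\frac{\alpha_k}{\rank\Omega_k}\Bigr\},\qquad
\kappa=\frac{p(3-2\gamma)}6 .
\end{equation}
In the central case $\gamma=3/2$ and $\kappa=0$. For (\ref{royen}) the trace and the rank of $\Omega_k$ are those of $\Delta_k$.

An important special case is the joint distribution of $\frac12X'A_1X,\dots,\frac12X'A_pX$, where $X$ is $\mathcal N_d(\mu,I)$--distributed and the $A_j\ge0$ are non--zero. It corresponds to $n=1$, $\alpha_1=\frac12$, $\Omega_1=\frac12\mu\mu'$. The $A_j$ need not commute or have any block structure.

Royen (2007, theorem 2) gave three integrals over $(-\pi,\pi]^p$ for the cdf belonging to (\ref{royen}). They contain incomplete gamma functions and require non--singular $\Sigma_k$. Further formulas are found in Royen (2013), Dickhaus and Royen (2015) and Royen (2016). For a single distribution there are also $(p-1)$--variate integrals. Royen (2024) points out that the multivariate integrals for convolutions are often hard to evaluate because of the high total variation of their integrands. General systems of quadratic forms are accessible by Fourier inversion (Shephard 1991), but the survey of Ahmed et al.\ (2027) reports poor computational properties for the general methods which it reviews.

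We measure the cancellation in an integral for $F(x)$ by the integral $V(x)$ of the modulus of its integrand. This quantity does not depend on the parametrization, and $V\ge|F|$. A relative error $\varepsilon$ in the integrand can change the integral by $\varepsilon V$, so $V/|F|$ is the condition number of the representation. Theorem~\ref{main} in section~4 gives a $p$--variate integral of elementary functions for the whole family (\ref{lt}). It satisfies $V\le a_p\gamma^{-p}$, and for probability distributions
\begin{equation}\label{intro}
F(x)\le V(x)\le c_p\,\gamma^{-p}(1+\delta)^{\kappa}F(x)\qquad\text{for all }x>0 .
\end{equation}
If $2\alpha_k\ge3\rank\Omega_k$ for all $k$, this reads $F\le V\le c_pF$, uniformly in $n$, in $x$ and in all remaining parameters. That covers every central case, and rank--one non--centralities with at least three degrees of freedom. A central example in section~4 shows that $V$ and $V/F$ are unbounded for each of Royen's three integrals and for the Laplace inversion integral, even with optimally chosen parameters. Theorem~\ref{indef} extends the representation and an absolute bound to indefinite forms. Theorem~\ref{two} in section~5 determines every probability cdf of the family (\ref{lt}) up to a factor $c_p$, without any rank condition.

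For $p=1$, integration along a bent path through a saddle point is classical; see Rice (1980) and Helstrom (1983) for quadratic forms, and Talbot (1979) for bent paths in general Laplace inversion. Multivariate saddle point approximations, such as those of Kolassa and Li (2010), are asymptotic in the sample size. We know of no earlier bound of the type (\ref{intro}) for $p\ge2$.

The difficulty for $p\ge2$ is that the paths of $t_1,\dots,t_p$ cannot in general be bent separately without meeting zeros of $|I+A_k(t)|$. However, on a complex line through a positive point with a real direction, all these zeros are real. We therefore bend each ray of the inversion integral within its own complex line, to the side on which the integrand decreases. Direction--dependent deformations based on real zeros are familiar from hyperbolic equations (Atiyah, Bott and G{\aa}rding 1970). The contributions here are the particular surface and the uniform estimates.

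\section{The method}

Let $H(z,\eta)$ be continuous for $\im z>0$, $\eta\in\R^p$, holomorphic in $z$, and such that $H(z,r\eta)=H(rz,\eta)$ for $r>0$. Let $\varphi:\R^p\to[-\frac14,\frac14]$ be continuously differentiable, with the radial derivative $\dot\varphi(\eta)=\eta'\nabla\varphi(\eta)$. Put
\[
\Pi(\eta)=\prod_{j=1}^p(1+|\eta_j|)^{-1}.
\]
Assume that there are numbers $c,\beta>0$ and a vector $\ell\in\R^p$ without zero coordinates such that
\begin{equation}\label{maj}
(1+|\dot\varphi(\eta)|)\,|H(i-\sigma,\eta)|\le c\,(1+|\ell'\eta|)^{-\beta}\,\Pi(\eta)
\end{equation}
for all $\eta$ and all $\sigma$ in the closed interval between $0$ and $\varphi(\eta)$.

\begin{theorem}\label{method}
Under these assumptions
\begin{equation}\label{bend}
\int_{\R^p}H(i,\eta)\,d\eta=\int_{\R^p}H(i-\varphi,\eta)\,(1+i\varphi)^{p-1}(1+i\varphi+i\dot\varphi)\,d\eta ,
\end{equation}
and both integrals converge absolutely.
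\end{theorem}

\begin{proof}
The function $(1+|y|)^{-1}$ belongs to $L^r(\R)$ for every $r>1$. By Young's inequality so does its $p$--fold convolution. By H\"older's inequality the product of this convolution with $(1+|y|)^{-\beta}$ is integrable. After the substitution $y_j=\ell_j\eta_j$, this shows that the right side of (\ref{maj}) is integrable. Hence both integrals converge absolutely.

Fix a unit vector $\omega$ with $\ell'\omega\ne0$ and all $\omega_j\ne0$. By (\ref{maj}), the integral of $z^{p-1}H(z,\omega)$ over the segment from $ir$ to $(i-\varphi(r\omega))r$ is $O(r^p)$ for $r\to0$ and $O(r^{-\beta})$ for $r\to\infty$. By Cauchy's theorem its integrals along the paths $z=ir$ and $z=(i-\varphi(r\omega))r$, $0<r<\infty$, are therefore equal. On these paths $z^{p-1}dz$ equals
\[
i^pr^{p-1}dr\qquad\text{and}\qquad i^p(1+i\varphi)^{p-1}(1+i\varphi+i\dot\varphi)\,r^{p-1}dr ,
\]
respectively. Integration over $\omega$ gives (\ref{bend}) in polar coordinates.
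\end{proof}

\section{A representation for the Laplace transform at the saddle point and the related bounds}

Fix $x>0$ and put $g(t)=\log\widehat f(t)+t'x$. For the moment let $\theta>0$ be arbitrary. Define
\[
M_k=I+A_k(\theta),\qquad B_{kj}=\theta_jM_k^{-1/2}A_{kj}M_k^{-1/2},\qquad B_k(\eta)=\sum_j\eta_jB_{kj},
\]
and write $M_k^{-1/2}\Omega_kM_k^{-1/2}=P_kP_k'$ with a real matrix $P_k$ having $r_k=\rank\Omega_k$ columns. Then
\begin{equation}\label{B}
B_{kj}\ge0,\qquad \sum_jB_{kj}\le I,\qquad \|B_k(\eta)\|\le\|\eta\|_\infty,\qquad \sum_k\|P_k\|_F^2\le\delta .
\end{equation}
For $t_j=\theta_j(1+\xi_j)$ we have $I+A_k(t)=M_k^{1/2}(I+B_k(\xi))M_k^{1/2}$, and so
\begin{equation}\label{ratio}
\log\frac{\widehat f(t)}{\widehat f(\theta)}=\sum_k\Bigl(-\alpha_k\log|I+B_k(\xi)|+\tr P_k'\bigl((I+B_k(\xi))^{-1}-I\bigr)P_k\Bigr).
\end{equation}

For $\eta\in\R^p$, the symbol $\ssum$ denotes summation over all $k$ and over an orthonormal basis of eigenvectors $e$ of $B_k(\eta)$. In each term $\lambda$ is the eigenvalue, $\alpha=\alpha_k$ and $b=e'P_kP_k'e\ge0$. With $t_j=\theta_j(1+z\eta_j)$, formula (\ref{ratio}) becomes
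\begin{align}
g(t)&=g(\theta)+z\sum_j\eta_j\theta_j\,\partial_jg(\theta)+w(z,\eta),\label{gw}\\
w(z,\eta)&=\ssum\Bigl(\alpha\bigl(z\lambda-\log(1+z\lambda)\bigr)+\frac{b\,z^2\lambda^2}{1+z\lambda}\Bigr).\label{w}
\end{align}
With principal logarithms this holds whenever $\re t>0$, and $w$ is holomorphic in the whole half--plane $\im z>0$. Its derivatives are
\begin{align}
w_z&=\ssum\Bigl(\alpha\lambda-\frac{\alpha\lambda}{1+z\lambda}+b\lambda-\frac{b\lambda}{(1+z\lambda)^2}\Bigr),\nonumber\\
w_{zz}&=\ssum\Bigl(\frac{\alpha\lambda^2}{(1+z\lambda)^2}+\frac{2b\lambda^2}{(1+z\lambda)^3}\Bigr).\label{wzz}
\end{align}
Taking $z=0$, we see that the scaled Hessian $C=(\theta_j\theta_l\,\partial_j\partial_lg(\theta))$ equals $C_0+C_1$, where
\[
\eta'C_0\eta=\sum_k\alpha_k\|B_k(\eta)\|_F^2,\qquad \eta'C_1\eta=2\sum_k\|B_k(\eta)P_k\|_F^2 .
\]
In particular $g$ is convex, whether or not the measure is positive.

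Since $g(t)\ge t'x-\delta-O(\log(2+\|t\|_\infty))$, the strictly convex function $g(t)-m\sum_j\log t_j$ has a unique minimum point $\theta^{(m)}>0$ for every $m\ge1$. It is characterized by
\begin{equation}\label{saddle}
\theta_j^{(m)}\,\partial_jg(\theta^{(m)})=m,\qquad j=1,\dots,p .
\end{equation}
From now on $\theta=\theta^{(1)}$, unless stated otherwise. This is the positive saddle point of $\widehat f(t)e^{t'x}/\prod_jt_j$. We set
\begin{equation}\label{S}
\Lambda=e^{g(\theta)},\qquad S=\Lambda\,|I+C|^{-1/2}.
\end{equation}
Convexity and $g(0)=0$ give $g(\theta)\le\theta'\nabla g(\theta)=p$, so that $\Lambda\le e^p$.

With $s=\sum_j\eta_j$, theorem~\ref{method} will be applied to
\begin{equation}\label{H}
H(z,\eta)=\frac{\Lambda\exp(zs+w(z,\eta))}{\prod_j(1+z\eta_j)},\qquad
\varphi=\frac{\psi}{4\sqrt{1+\psi^2}},
\end{equation}
where
\begin{equation}\label{psi}
\psi(\eta)=s+\re w_z(i,\eta)=s+\ssum\Bigl(\frac{\alpha\lambda^3}{1+\lambda^2}+\frac{b\lambda^3(3+\lambda^2)}{(1+\lambda^2)^2}\Bigr).
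\end{equation}
The last sum consists of traces of rational matrix functions without real poles, so $\psi$ is smooth. From $\psi(r\eta)=r\,(s+\re w_z(ir,\eta))$ we obtain
\begin{equation}\label{dot}
\dot\varphi=\frac{\psi-\im w_{zz}(i,\eta)}{4(1+\psi^2)^{3/2}} .
\end{equation}
Finally, let $R(\eta)=-\re w(i,\eta)=R_0(\eta)+R_1(\eta)$, where
\begin{align*}
R_0&=\ssum\frac\alpha2\log(1+\lambda^2)=\sum_k\frac{\alpha_k}2\log|I+B_k(\eta)^2|,\\
R_1&=\ssum\frac{b\lambda^2}{1+\lambda^2}=\sum_k\|(I+iB_k(\eta))^{-1}B_k(\eta)P_k\|_F^2 .
\end{align*}

\begin{lemma}\label{point}
For $\sigma$ between $0$ and $\varphi(\eta)$ we have $\sigma\psi\ge0$ and
\[
|H(i-\sigma,\eta)|\le2^p\Lambda\exp\bigl(-\tfrac56R-\sigma\psi\bigr)\,\Pi(\eta).
\]
Moreover, $\varphi\psi\ge(|\psi|-1)/4$ and $|\dot\varphi|\le(1+2R)/4$.
\end{lemma}

\begin{proof}
For real $y$ and $|\sigma|\le\frac14$,
\[
|1+(i-\sigma)y|\ge\tfrac34\sqrt{1+y^2}\ge\tfrac12(1+|y|).
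\]
This bounds the denominator of $H$. Together with (\ref{wzz}) and $\lambda^2/(1+\lambda^2)\le\log(1+\lambda^2)$, it also gives $|w_{zz}(i-\sigma,\eta)|\le2(4/3)^3R$. Taylor's formula at $z=i$ now yields
\[
\re\bigl((i-\sigma)s+w(i-\sigma,\eta)\bigr)\le-R-\sigma\psi+\tfrac4{27}R\le-\tfrac56R-\sigma\psi .
\]
The functions $\varphi$ and $\psi$ have the same sign, and $\psi^2/\sqrt{1+\psi^2}\ge|\psi|-1$. The last assertion follows from (\ref{dot}) and $|w_{zz}(i,\eta)|\le2R$.
\end{proof}

Thus the integrand is exponentially small in $u$ outside the set
\[
E_u=\{\eta\in\R^p:\ R(\eta)\le u,\ |\psi(\eta)|\le4u\},\qquad u\ge1 .
\]
We cut $\R^p$ into the cubes $q_\nu=\nu+[-\frac12,\frac12)^p$, $\nu\in\Z^p$. Lemma~\ref{local} bounds the part of a cube which $E_u$ can occupy, and lemma~\ref{global} bounds the total weight of the cubes which it meets. Both use the following fact.

\begin{lemma}\label{sub}
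If $\eta,\tilde\eta\in E_u$ and $|\tau|,|\tilde\tau|\le1$, then $R_0(\tau\eta+\tilde\tau\tilde\eta)\le4u$.
\end{lemma}

\begin{proof}
For $X,Y\ge0$,
\begin{equation}\label{det}
|I+X+Y|=|I+X|\,|I+Y^{1/2}(I+X)^{-1}Y^{1/2}|\le|I+X|\,|I+Y| .
\end{equation}
For symmetric $B,\tilde B$ we have $(\tau B+\tilde\tau\tilde B)^2\le2B^2+2\tilde B^2$. Hence
\[
|I+(\tau B+\tilde\tau\tilde B)^2|\le|I+B^2|^2\,|I+\tilde B^2|^2,
\]
which gives $R_0(\tau\eta+\tilde\tau\tilde\eta)\le2R_0(\eta)+2R_0(\tilde\eta)$.
\end{proof}

\begin{lemma}\label{local}
For all $\nu\in\Z^p$ and $u\ge1$,
\[
\vol(q_\nu\cap E_u)\le a_p\,u^{p/2}e^{2u/3}(1+\delta)^{\kappa}\,|I+C|^{-1/2}.
\]
\end{lemma}

\begin{proof}
Fix $\eta\in q_\nu\cap E_u$, and let $\tilde\eta=\eta+\xi$ be any point of this set. Then $\|B_k(\xi)\|\le\|\xi\|_\infty\le1$. Since $\log(1+\lambda^2)\ge\lambda^2/2$ for $|\lambda|\le1$, lemma~\ref{sub} gives $\xi'C_0\xi\le4R_0(\xi)\le16u$. So $\xi$ lies in the ellipsoid $\xi'(I+C_0)\xi\le p+16u$, and
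\begin{equation}\label{v0}
\vol(q_\nu\cap E_u)\le a_p\,u^{p/2}|I+C_0|^{-1/2}.
\end{equation}

Next put $X_k=(I+iB_k(\eta))^{-1}B_k(\eta)P_k$, and define $\tilde X_k$ in the same way with $\tilde\eta$. Then
\[
B_k(\xi)P_k=(I+iB_k(\eta))(\tilde X_k-X_k)+iB_k(\xi)\tilde X_k .
\]
Because $R_1(\eta)\le u$ and $R_1(\tilde\eta)\le u$, it follows that
\begin{equation}\label{nine}
\sum_k\|(I+iB_k(\eta))^{-1}B_k(\xi)P_k\|_F^2\le\sum_k\bigl(\|X_k\|_F+2\|\tilde X_k\|_F\bigr)^2\le9u .
\end{equation}
Let $\Phi$ be the linear map $\xi\mapsto(\sqrt2\,B_k(\xi)P_k)_k$ into the direct sum of the Euclidean spaces of real $d_k\times r_k$--matrices. Then $C_1=\Phi'\Phi$. Let $U$ be the operator which multiplies the $k$--th component from the left by $(I+B_k(\eta)^2)^{-1}$. We have $0<U\le I$, and $r_k\le\alpha_k/\gamma$ implies
\[
|U|=\prod_k|I+B_k(\eta)^2|^{-r_k}\ge e^{-2u/\gamma}.
\]
Write $G=I+C_0$ and $Y=\Phi G^{-1}\Phi'$. By (\ref{nine}), $\xi'(G+\Phi'U\Phi)\xi\le p+34u$. Moreover,
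\[
|G+\Phi'U\Phi|=|G|\,|U|\,|U^{-1}+Y|\ge|G|\,|U|\,|I+Y|=|U|\,|I+C| .
\]
Therefore
\begin{equation}\label{v1}
\vol(q_\nu\cap E_u)\le a_p\,u^{p/2}e^{u/\gamma}|I+C|^{-1/2}.
\end{equation}

By (\ref{B}), $\sum_jB_{kj}^2\le I$ and hence $\tr C_1\le2\delta$. So (\ref{det}) gives $|I+C|\le(1+2\delta)^p|I+C_0|$. The geometric mean of (\ref{v0}) and (\ref{v1}) with the weights $1-2\gamma/3$ and $2\gamma/3$ now gives the assertion.
\end{proof}

\begin{lemma}\label{global}
Let $Z_u=\{\nu\in\Z^p:q_\nu\cap E_u\ne\emptyset\}$, $u\ge1$. Then
\[
\sum_{\nu\in Z_u}\Pi(\nu)\le a_p\,(u/\gamma)^p .
\]
\end{lemma}

\begin{proof}
Put $h(\lambda)=\lambda^3/(1+\lambda^2)$ and $\psi_0(\eta)=s+\sum_k\alpha_k\tr h(B_k(\eta))$. The derivative $h_1$ of $h$ satisfies
\[
0\le h_1(\lambda)=\frac{\lambda^2(3+\lambda^2)}{(1+\lambda^2)^2}\le\frac{3\lambda^2}{1+\lambda^2}\le3\log(1+\lambda^2).
\]
Since $\partial_j\psi_0=1+\sum_k\alpha_k\tr\bigl(h_1(B_k(\eta))B_{kj}\bigr)$, we obtain from (\ref{B})
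\begin{equation}\label{mono}
\partial_j\psi_0\ge1,\qquad \sum_j\partial_j\psi_0\le p+6R_0 .
\end{equation}
In the terms of $\ssum$ with $b\ne0$ we have $\alpha\ge\gamma$, and hence $|\lambda|\le e^{u/\gamma}$ on $E_u$. Consequently $|\psi-\psi_0|=|\ssum b\lambda h_1(\lambda)|\le3e^{u/\gamma}R_1$ there, and
\begin{equation}\label{psi0}
|\psi_0|\le7ue^{u/\gamma}\qquad\text{on }E_u .
\end{equation}

Let $\eta,\tilde\eta\in E_u$ satisfy $\tilde\eta_j\ge\eta_j$ and $|\tilde\eta_l-\eta_l|\le1$ for $l\ne j$. By lemma~\ref{sub}, $R_0\le4u$ on the segment joining them. Integrating along this segment and using (\ref{mono}) and (\ref{psi0}), we find
\[
\tilde\eta_j-\eta_j-(p+24u)\le\psi_0(\tilde\eta)-\psi_0(\eta)\le14ue^{u/\gamma}.
\]
So every line parallel to a coordinate axis contains at most $N=41pue^{u/\gamma}$ points of $Z_u$.

Put $\varepsilon=1/(1+\log N)$. If $|\nu_j|=\|\nu\|_\infty$, then
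\[
\Pi(\nu)\le(1+|\nu_j|)^{\varepsilon-1}\prod_{l\ne j}(1+|\nu_l|)^{-1-\varepsilon/p}.
\]
The sum of the first factor over at most $N$ integers is at most $2N^\varepsilon/\varepsilon\le2e/\varepsilon$. The sum of each other factor over $\Z$ is at most $3p/\varepsilon$. Adding over the $p$ choices of $j$ gives $\sum_{\nu\in Z_u}\Pi(\nu)\le2(3p/\varepsilon)^p$. Finally, $1/\varepsilon$ is at most an absolute multiple of $pu/\gamma$, because $u\ge1$ and $\gamma\le3/2$.
\end{proof}

\section{The integral representation}

Take $\theta=\theta^{(1)}$ from (\ref{saddle}), $w$ from (\ref{w}), and $\varphi,\dot\varphi$ from (\ref{H})--(\ref{dot}). Define
\begin{equation}\label{J}
J(\eta)=\widehat f(\theta)e^{\theta'x}\,
\frac{\exp\bigl((i-\varphi)s+w(i-\varphi,\eta)\bigr)}{\prod_{j=1}^p\bigl(1+(i-\varphi)\eta_j\bigr)}\,
(1+i\varphi)^{p-1}(1+i\varphi+i\dot\varphi)
\end{equation}
and $V(x)=(2\pi)^{-p}\int_{\R^p}|J(\eta)|\,d\eta$. The numbers $\delta,\gamma,\kappa$ are given in (\ref{par}), and $S$ in (\ref{S}).

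\begin{theorem}\label{main}
Let $F$ belong to the L.t. (\ref{lt}), under the assumptions of section~1, and let $x>0$. Then
\begin{equation}\label{rep}
F(x)=(2\pi)^{-p}\int_{\R^p}J(\eta)\,d\eta
\end{equation}
and
\begin{equation}\label{abs}
V(x)\le a_p\,\gamma^{-p}\min\{1,\ (1+\delta)^\kappa S\}.
\end{equation}
If $F$ is the cdf of a probability measure, then
\begin{equation}\label{rel}
F(x)\le V(x)\le c_p\,\gamma^{-p}(1+\delta)^\kappa F(x).
\end{equation}
If in addition $2\alpha_k\ge3\rank\Omega_k$ for all $k$, then $V(x)\le c_pF(x)$. For a log--concave probability cdf, $c_p$ can be replaced by $a_p$ in these bounds.
\end{theorem}

\begin{proof}
Put $\ell_j=\sum_k\tr B_{kj}>0$. Then $\ell'\eta=\sum_k\tr B_k(\eta)$, and for every $k$ we have $R\ge\frac12\alpha_k\log(1+\|B_k(\eta)\|^2)$. Hence
\begin{equation}\label{decay}
e^{-R/2}\le c\,(1+|\ell'\eta|)^{-\beta}
\end{equation}
with some $c,\beta>0$, which may depend on all parameters. Together with lemma~\ref{point} this verifies (\ref{maj}).

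The function $F(y)e^{-\theta'y}$ is integrable. Its Fourier transform at the point $(\theta_j\eta_j)_j$ is $\widehat f(t)/\prod_jt_j$ with $t_j=\theta_j(1+i\eta_j)$, and this is integrable by (\ref{decay}). The inversion formula therefore holds almost everywhere, and by the right--continuity of $F$ it holds everywhere. By (\ref{gw}) and (\ref{saddle}) it reads $F(x)=(2\pi)^{-p}\int H(i,\eta)\,d\eta$. Theorem~\ref{method} now gives (\ref{rep}).

By lemma~\ref{point},
\[
|J(\eta)|\le a_p\Lambda\,(1+R)\exp\bigl(-\tfrac56R-\tfrac14|\psi|\bigr)\Pi(\eta).
\]
For every $\eta$ there is an integer $u\ge1$ with $u-1\le\max(R,|\psi|/4)\le u$. Also $\Pi(\eta)\le2^p\Pi(\nu)$ on $q_\nu$. Thus lemma~\ref{global} yields
\begin{equation}\label{sum}
V(x)\le a_p\Lambda\gamma^{-p}\sum_{u=1}^\infty u^{p+1}e^{-5u/6}\sup_\nu\vol(q_\nu\cap E_u).
\end{equation}
The volumes are at most $1$, and $\Lambda\le e^p$. This proves the first bound in (\ref{abs}). The second follows from lemma~\ref{local}, since $\sum_uu^{1+3p/2}e^{-u/6}\le a_p$.

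Theorem~\ref{two} below, whose proof does not use the present theorem, gives $S\le c_pF(x)$ for probability measures, and $S\le a_pF(x)$ in the log--concave case. This proves (\ref{rel}). The rank condition means $\gamma=3/2$ and $\kappa=0$.
\end{proof}

The substitution $\eta_j=\tan(\vartheta_j/2)$ turns (\ref{rep}) into an absolutely convergent integral over the cube $(-\pi,\pi)^p$ with the same $V$. The only preliminary computation is the $p$--dimensional convex minimization which determines $\theta$.

Consider the forms $\frac12X'A_jX$ of section~1. The set of all $(X,y)$ with $\frac12X'A_jX\le y_j$ for every $j$ is convex. Since marginals of log--concave functions are log--concave (Pr\'ekopa 1973), $F$ is log--concave. Here $\gamma\ge\frac12$, and so in every dimension $d$
\begin{equation}\label{qf}
V(x)\le a_p\min\{1,\ (1+\mu'\mu)^{p/3}F(x)\}.
\end{equation}

\medskip
\noindent\emph{Comparison with the earlier integrals.} For large $N$ take $p=1$, $x=1$ and the central probability distribution with
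\[
\widehat f(t)=(1+t)^{-\alpha_1}(1+t/N)^{-\alpha_2},\qquad \alpha_1=1/\log N,\quad\alpha_2=1-\alpha_1 .
\]
For (\ref{rep}) the ratio $V/F$ is bounded in $N$. The three integrals in theorem~2 of Royen (2007) run over a circle $|y|=r$ and contain a scale factor $v$. Put $\tilde y=y/(y-1)$, $\tilde y=y$ or $\tilde y=2y/(y+1)$, respectively, and $t=v(\tilde y-1)$. As $\alpha_1+\alpha_2=1$, Royen's generating function is $G_1(v,\tilde y)=(e^t-1)/(\tilde y-1)$, and the remaining factors combine to $\widehat f(t)\,d\tilde y/(2\pi i)$. So each of the three integrals becomes
\[
\frac1{2\pi i}\oint\widehat f(t)\,\frac{e^t-1}{t}\,dt
\]
over a circle with real centre which encloses $[-N,-1]$. Let $t_0>-1$ be its rightmost point.

If $t_0\le\sqrt N$, the circle meets $|t|=\rho$ for every $\rho\in[\sqrt N,N]$. For $|t|\le N$, $|\widehat f(t)|$ is bounded below by a positive absolute constant. So is $|e^t-1|$ whenever $|t|$ has distance at least $1$ from $2\pi\Z$. Integrating $d\rho/\rho$ over these radii shows that the integral of the modulus is at least $c\log N$, with an absolute $c>0$. If $t_0>\sqrt N$, an arc of length $1$ at $t_0$ already contributes at least $ce^{t_0}/t_0^2$, which is larger.

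Since $F\le1$, both $V$ and $V/F$ are at least $c\log N$ for these three integrals, for all admissible $v$ and $r$. The same two cases give this lower bound for the inversion integral of $\widehat f(t)e^t/t$ along any line $\re t=t_0>0$.

\medskip
The representation and an absolute bound do not require definiteness.

\begin{theorem}\label{indef}
In (\ref{lt}) allow arbitrary real symmetric $A_{kj}$, still with some $A_{kj}\ne0$ for every $j$. Suppose that a probability measure on $\R^p$ with cdf $F$ has the L.t. $\widehat f$ on
\[
\Theta=\{t>0:\ I+A_k(t)>0\text{ for all }k\}.
\]
Let $x\in\R^p$ satisfy $F(x)>0$. Then $g(t)-\sum_j\log t_j$ has a unique minimum point $\theta\in\Theta$, formula (\ref{rep}) holds with this $\theta$, and
\[
V(x)\le a_p\,\gamma_0^{-p},\qquad \gamma_0=\min(1,\alpha_1,\dots,\alpha_n).
\]
In particular $V(x)\le a_p$ for any $p$ non--zero quadratic forms in a non--singular normal vector with any mean.
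\end{theorem}

\begin{proof}
Formulas (\ref{ratio})--(\ref{wzz}) hold at every $\theta\in\Theta$, with $\re t\in\Theta$ in place of $\re t>0$. So $g$ is convex on the convex set $\Theta$. Choose symmetric matrices $G_k$ such that all $\ell_j=\sum_k\tr(G_kB_{kj})$ are non--zero; this only excludes $p$ hyperplanes. Then (\ref{decay}) holds as before, and Fourier inversion shows that $F$ is continuous.

Hence $F_0=F(x_1-\varepsilon,\dots,x_p-\varepsilon)>0$ for some $\varepsilon>0$, and $g(t)\ge\log F_0+\varepsilon\sum_jt_j$ on $\Theta$. Also $g(t)\to\infty$ if $t$ stays bounded and some $|I+A_k(t)|$ tends to $0$. Thus the minimum point exists, and it is unique by strict convexity. The inequality $\Lambda\le e^p$, lemma~\ref{point} and the derivation of (\ref{rep}) from (\ref{decay}) did not use (\ref{B}), so they remain valid.

On $E_u$ all eigenvalues satisfy $|\lambda|\le e^{u/\gamma_0}$. By (\ref{psi}), $|\psi-s|\le3e^{u/\gamma_0}R$ there, and so $|s|\le7ue^{u/\gamma_0}$. Therefore a line parallel to an axis contains at most $41pue^{u/\gamma_0}$ points of $Z_u$. The last paragraph of the proof of lemma~\ref{global} now gives (\ref{sum}) with $\gamma_0$ in place of $\gamma$. Bounding the volumes by $1$ completes the proof.
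\end{proof}

These results bound the cancellation, not the error of a particular cubature rule, and the constants have not been optimized. For $\gamma<3/2$, which includes (\ref{qf}) with $\mu\ne0$, we have not removed the factor $(1+\delta)^\kappa$ from the relative bound. Whether another surface avoids it is left open.

\section{Two--sided bounds for the distribution function by the saddle point value}

We return to $A_{kj}\ge0$.

\begin{theorem}\label{two}
If $F$ is the cdf of a probability measure with the L.t. (\ref{lt}), then for all $x>0$
\[
c_p^{-1}S\le F(x)\le c_pS,\qquad S=\widehat f(\theta)e^{\theta'x}\,|I+C|^{-1/2}.
\]
If $F$ is also log--concave, then $F(x)\ge(2\pi e^3)^{-p/2}S$.
\end{theorem}

The proof rests on two lemmas. The first uses the classical smoothing technique for concentration functions; see Esseen (1968).

\begin{lemma}\label{conc}
Let $\theta>0$ be arbitrary, with the corresponding matrix $C$. Let $Q$ have the probability distribution $e^{-\theta'y}dF(y)/\widehat f(\theta)$, and put $W_j=\theta_j(Q_j-EQ_j)$. There is a number $m\ge1$, depending only on $p$, such that
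\[
P(\|W\|_\infty\le m)\ge c_p^{-1}|I+C|^{-1/2}.
\]
Moreover, $P(W\in y+[0,1]^p)\le c_p|I+C|^{-1/2}$ for every $y\in\R^p$.
\end{lemma}

\begin{proof}
By (\ref{gw}), $Ee^{-i\eta'W}=e^{w(i,\eta)}$. Write $v=\eta'C\eta=\ssum(\alpha+2b)\lambda^2$. If $\|\eta\|_\infty\le1$, then all $|\lambda|\le1$ and
\begin{equation}\label{cf1}
|e^{w(i,\eta)}|=e^{-R}\le e^{-v/4}.
\end{equation}
If $\|\eta\|_\infty\le1/\sigma$ with $\sigma\ge4$, then $|w(i,\eta)+v/2|\le\ssum(\alpha/3+b)|\lambda|^3\le v/(2\sigma)$. Hence
\begin{equation}\label{cf2}
|e^{w(i,\eta)}-e^{-v/2}|\le\frac{v}{2\sigma}e^{-3v/8}\le\frac2\sigma e^{-v/4}.
\end{equation}
For fixed $\rho,\tau>0$ and all $G\ge0$, the integral of $\exp(-\tau\eta'G\eta)$ over $\|\eta\|_\infty\le\rho$ lies between two positive multiples of $|I+G|^{-1/2}$, with factors depending only on $p,\rho,\tau$. To see this, enclose the domain between two cubes aligned with the eigenvectors of $G$.

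Fix a smooth even function $\chi\ge0$, $\chi\not\equiv0$, supported in $\|\eta\|_\infty\le\frac12$. Put $K=\chi*\chi$ and $\widehat K(y)=\int K(\eta)e^{-i\eta'y}d\eta$. Then $K\ge0$, $K(0)>0$ and $0\le\widehat K\le\widehat K(0)$. With $D=|I+\sigma^{-2}C|^{-1/2}$, the inequalities (\ref{cf2}) and (\ref{cf1}) give
\begin{align*}
E\widehat K(W/\sigma)&=\int K(\eta)e^{w(i,\eta/\sigma)}d\eta\ge(b_1-b_2/\sigma)D,\\
E\bigl(\|W/\sigma\|_2^2\,\widehat K(W/\sigma)\bigr)&=-\int\sum_j\partial_j^2K(\eta)\,e^{w(i,\eta/\sigma)}d\eta\le b_3D,
\end{align*}
where $b_1,b_2,b_3>0$ depend only on $p$. Choose $\sigma=\max(4,2b_2/b_1)$ and $L=\max(1,2\sqrt{b_3/b_1})$. Then
\[
\widehat K(0)\,P(\|W\|_2\le\sigma L)\ge\Bigl(\frac{b_1}2-\frac{b_3}{L^2}\Bigr)D\ge\frac{b_1}4|I+C|^{-1/2}.
\]
This is the first assertion, with $m=\sigma L$.

By (\ref{cf1}), $E\widehat K(W-y)\le c_p|I+C|^{-1/2}$ for every $y$. Since $\widehat K\ge\widehat K(0)/2$ on a fixed neighbourhood of $0$, the second assertion follows by covering the unit cube with translates of this neighbourhood.
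\end{proof}

\begin{lemma}\label{comp}
Let $m\ge1$, $\theta=\theta^{(1)}$ and $\tilde\theta=\theta^{(m)}$, with the corresponding scaled Hessians $C$ and $\tilde C$. Then $g(\tilde\theta)\ge g(\theta)-p$ and $|I+\tilde C|\le c\,|I+C|$, where $c$ depends only on $p$ and $m$.
\end{lemma}

\begin{proof}
All matrices $B_k,P_k$ refer to $\theta$. Put $\rho_j=\tilde\theta_j/\theta_j$, $\zeta_j=\rho_j-1$ and
\[
w_1=w(1,\zeta)=g(\tilde\theta)-g(\theta)-\sum_j\zeta_j .
\]
By convexity and (\ref{saddle}),
\[
0\le w_1\le(\nabla g(\tilde\theta)-\nabla g(\theta))'(\tilde\theta-\theta)=\sum_j\Bigl(m+1-\frac m{\rho_j}-\rho_j\Bigr).
\]
It follows that $g(\tilde\theta)\ge g(\theta)-p$, that $w_1\le p(m+1)$, and that $1/(2p)\le\rho_j\le p(m+1)$.

By (\ref{B}), the matrices $N_k=I+B_k(\zeta)=(I-\sum_jB_{kj})+B_k(\rho)$ satisfy $N_k\ge I/(2p)$. The terms $\alpha(\lambda-\log(1+\lambda))$ of $w(1,\zeta)$ are non--negative, and therefore
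\[
\sum_k\|N_k^{-1/2}B_k(\zeta)P_k\|_F^2\le w_1 .
\]
The Hessian $G$ of (\ref{ratio}) with respect to $\xi$, at $\xi=\zeta$, is given by
\[
\eta'G\eta=\sum_k\Bigl(\alpha_k\|N_k^{-1/2}B_k(\eta)N_k^{-1/2}\|_F^2+2\|N_k^{-1/2}B_k(\eta)N_k^{-1}P_k\|_F^2\Bigr).
\]
Insert $N_k^{-1}P_k=P_k-N_k^{-1}B_k(\zeta)P_k$ and use $\|B_k(\eta)\|\le\|\eta\|_2$. This gives $G\le4p^2C+16p^2w_1I$. Since $\tilde C=\diag(\rho)\,G\,\diag(\rho)$, we conclude that
\[
|I+\tilde C|=\Bigl(\prod_j\rho_j^2\Bigr)|\diag(\rho)^{-2}+G|\le\bigl(p(m+1)\bigr)^{2p}\bigl(4p^2(1+4w_1)\bigr)^p|I+C| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem~\ref{two}]
Let $m\ge1$, and form $Q$ and $W$ as in lemma~\ref{conc} at the point $\theta^{(m)}$. By (\ref{saddle}), $\theta_j^{(m)}(x_j-Q_j)=m-W_j$. Hence
\begin{equation}\label{tilt}
F(x)=e^{g(\theta^{(m)})}\,E\Bigl(e^{-\sum_j(m-W_j)}\,\mathbf 1\{W_j\le m\text{ for all }j\}\Bigr).
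\end{equation}
First take $m=1$ and divide the orthant into unit cubes. The second part of lemma~\ref{conc} and a geometric series give $F(x)\le c_pS$. Next take $m$ from lemma~\ref{conc}. Then (\ref{tilt}) and lemmas~\ref{conc} and~\ref{comp} give
\[
F(x)\ge e^{g(\theta^{(m)})-2mp}\,P(\|W\|_\infty\le m)\ge c_p^{-1}S .
\]

The argument for the log--concave case is of the kind used by Barvinok and Rudelson (2021) for volumes of polyhedra. Let $Y$ have the probability density $F(y)e^{-\theta'y}\prod_j\theta_j/\widehat f(\theta)$, with $\theta=\theta^{(1)}$. Differentiation of its L.t. and (\ref{saddle}) show that $EY=x$ and that $(\theta_jY_j)_j$ has the covariance matrix $I+C$. The density $h$ of the latter vector is log--concave, and its value at the mean is $F(x)/\Lambda$. A log--concave density on $\R^p$ is, at its mean, at least $e^{-p}$ times its supremum (Fradelizi 1997). Since the normal distribution maximizes the entropy for a given covariance matrix,
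\[
-\log\sup h\le-\int h\log h\le\tfrac12\log\bigl((2\pi e)^p|I+C|\bigr).
\]
Together these give $F(x)/\Lambda\ge(2\pi e^3)^{-p/2}|I+C|^{-1/2}$.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Ahmed, M., Ghazal, M., Mahadi, M. and Al--Naffouri, T.Y. (2027). Quadratic forms in Gaussian random variables: computational methods and recent trends, arXiv:2612.44912.

Atiyah, M.F., Bott, R. and G{\aa}rding, L. (1970). Lacunas for hyperbolic differential operators with constant coefficients I, \textit{Acta Mathematica} \textbf{124}, 109--189.

Barvinok, A. and Rudelson, M. (2021). A quick estimate for the volume of a polyhedron, arXiv:2112.06322.

Dickhaus, T. and Royen, T. (2015). A survey on multivariate chi--square distributions and their applications in testing multiple hypotheses, \textit{Statistics} \textbf{49}, 427--454.

Esseen, C.G. (1968). On the concentration function of a sum of independent random variables, \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{9}, 290--308.

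Fradelizi, M. (1997). Sections of convex bodies through their centroid, \textit{Archiv der Mathematik} \textbf{69}, 515--522.

Helstrom, C.W. (1983). Comment: Distribution of quadratic forms in normal random variables -- evaluation by numerical integration, \textit{SIAM Journal on Scientific and Statistical Computing} \textbf{4}, 353--356.

Kolassa, J. and Li, J. (2010). Multivariate saddlepoint approximations in tail probability and conditional inference, \textit{Bernoulli} \textbf{16}, 1191--1207.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions, \textit{Acta Scientiarum Mathematicarum (Szeged)} \textbf{34}, 335--343.

Rice, S.O. (1980). Distribution of quadratic forms in normal random variables -- evaluation by numerical integration, \textit{SIAM Journal on Scientific and Statistical Computing} \textbf{1}, 438--448.

Royen, T. (2007). Integral representations for convolutions of non--central multivariate gamma distributions, arXiv:0704.0539.

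Royen, T. (2013). Some representations for convolutions of multivariate gamma distributions, \textit{Far East Journal of Theoretical Statistics} \textbf{45}, 21--49.

Royen, T. (2016). Non--central multivariate chi--square and gamma distributions, arXiv:1604.06906.

Royen, T. (2024). An integral over $(0,\pi)$ for the distribution function of a sum of independent gamma random variables and for quadratic forms of Gaussian variables, arXiv:2412.12937.

Shephard, N.G. (1991). From characteristic function to distribution function: a simple framework for the theory, \textit{Econometric Theory} \textbf{7}, 519--529.

Talbot, A. (1979). The accurate numerical inversion of Laplace transforms, \textit{Journal of the Institute of Mathematics and its Applications} \textbf{23}, 97--120.

\endgroup
\end{document}
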